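# The cost of amortized Bayesian inference in infinite dimensions: a three-halves law for forward and adjoint solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional score-based diffusion models were extended to function spaces largely to avoid the many forward operator evaluations that posterior sampling with a learned prior requires. They move these evaluations to a training phase, which leaves open how many are needed. We answer this question for linear inverse problems with Gaussian noise and an arbitrary prior on a Hilbert space. If $I$ bounds the mutual information between the unknown and the data, the worst-case number of forward and adjoint solves is $I^{3/2}$ up to logarithmic terms, in every dimension. All but logarithmically many of the solves can be done offline, by applying the adjoint to white noise before the prior or the data are known. The threshold is abrupt: with $k\ll I^{3/2}$ adjoint solves, the required number of forward solves is $\exp(\Theta(I^2/(I+k)))$. The upper bound rests on a sub-Gaussian estimate for the overlap of two posterior samples that holds for every prior. Only solves are counted, and other computation is unrestricted.

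## 1 Introduction

In a Bayesian inverse problem, a prior measure and noisy measurements are combined into a posterior measure on an unknown function [1]. When the measurements are governed by a partial differential equation, each application of the forward operator or its adjoint requires solving that equation. The number of *solves* is therefore the usual measure of cost.

For linear problems with a Gaussian prior, this cost is well understood. The data inform a limited number of directions, and computing them determines the posterior at a cost that does not grow under mesh refinement. Priors learned by score-based diffusion models (SDMs) [2] need not have this structure. They can be multimodal or concentrated on curved sets, so that no small subspace contains the informed directions. Guided samplers for such priors call the operator throughout the reverse diffusion [3].

Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [4] proposed to remove these calls by amortization. Building on [5], they defined the conditional score on a Hilbert space and showed that it can be learned from simulated pairs. In their seismic example the network sees the data only after the adjoint has been applied. Each pair costs solves, however. *How many solves does a general prior require, how many can be done offline, and is the adjoint essential?*

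In this work we answer the three questions. The cost is governed by the mutual information $I$ between the unknown and the data, and it grows like $I^{3/2}$. Almost all of it can be paid offline. Without the adjoint it is exponential in $I$.

**Related works.** Schneider et al. [6] represent the conditional score so that sampling needs one adjoint solve after a training phase that depends on the operator. Orozco et al. condition on adjoint summaries [7] and refine them iteratively [8]. See also [9] for an online–offline viewpoint. To our knowledge, no earlier work gives a dimension-free polynomial bound on the total number of solves for arbitrary priors.

The closest upper bounds are the low-rank methods for Gaussian priors [10, 11], dimension reduction under a logarithmic Sobolev inequality [12], and randomized misfits [13, 14], whose posterior error bounds have problem-dependent constants. Jalal et al. [15] treat arbitrary priors, but count the random measurements needed for recovery. Query lower bounds are known for Gaussian sampling [16, 17], for linear systems [18], and for linear algebra without the adjoint [19, 20].

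Our proofs borrow several ideas:

- The reduction to finitely many prior samples is the soft-covering, or importance sampling, argument [21, 22].
- The first online step is the iterative Hessian sketch [23].
- The cosine representation of a Gaussian function is the one behind random features [24].
- Overlap concentration through convexity in a perturbation is a spin glass technique [25].
- The comparison of a log-partition function with accumulated overlaps comes from directed polymers [26, 27].
- The lower bound combines the dispersion phenomenon of channel coding [28] with likelihood ratios for adaptive queries to a spiked matrix, in the spirit of [29].

**Main contributions.** The main contribution is the *determination of the solve complexity of Bayesian linear inversion with an arbitrary prior*. The results are stated in Section 3.

- We prove that $O(I^{3/2}\log I)$ offline adjoint solves and logarithmically many online solves suffice. The same offline data serve every prior and also give the conditional score (Sections 3 and 4).
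- We prove that $\Omega(I^{3/2})$ solves are necessary, even for adaptive algorithms that know the prior and return only a point estimate (Section 5).
- We determine the trade-off between adjoint and forward solves below this threshold, up to constants in the exponent (Section 3).

## 2 Background

Let $H$ be an infinite-dimensional separable Hilbert space and let $X_0\sim\mu_0$. As in [4], we observe
$$Y=AX_0+B,\qquad B\sim\mathcal N(0,\mathrm{Id}),\tag{1}$$
where $A:H\to\mathbb R^n$ is bounded and linear and $B$ is independent of $X_0$. An invertible noise covariance reduces to this case by whitening. We write $|\cdot|$ for Euclidean norms. The posterior $\mu^y$ satisfies
$$\frac{d\mu^y}{d\mu_0}(x)\propto\exp\Big(\langle A^*y,x\rangle-\tfrac12|Ax|^2\Big).\tag{2}$$
For the diffusion $dX_t=-\frac12X_t\,dt+\sqrt C\,dW_t$, with $C$ trace class, the conditional score of [4] is
$$S(t,x,y)=-(1-e^{-t})^{-1}\Big(x-e^{-t/2}\,\mathbb E[X_0\mid Y=y,X_t=x]\Big).\tag{3}$$

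The mutual information is $\mathsf I(X_0;Y)=\mathbb E\,\mathrm{KL}(\mu^Y\|\mu_0)$. For a Gaussian prior $\mathcal N(0,C_\mu)$ it equals $\frac12\sum_j\log(1+s_j)$, where the $s_j$ are the eigenvalues of $AC_\mu A^*$. At most $3\,\mathsf I(X_0;Y)$ of them exceed $1$. Mutual information thus controls the number of informed directions in the Gaussian case, and it remains meaningful for every prior.

Throughout, $K$ denotes an absolute constant that may change from line to line.

## 3 The cost of conditioning in infinite dimensions

**Definition 1.** A *forward solve* returns $Ax$ for a chosen $x\in H$. An *adjoint solve* returns $A^*u$ for a chosen $u\in\mathbb R^n$. An algorithm receives $Y$, may draw independent samples from $\mu_0$, and may randomize and compute freely. It accesses $A$ only through solves. A solve is *offline* if it is made before $Y$ is received, and *online* otherwise.

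For $2\le I\le R$, let $\mathcal P(I,R)$ be the set of pairs $(\mu_0,A)$, with $n$ arbitrary, such that
$$\mathsf I(X_0;Y)\le I,\qquad \mathbb E|AX_0|^2\le R .$$
The algorithm knows $I$ and $R$.

**Definition 2.** An algorithm is *$\varepsilon$-accurate* on $\mathcal P(I,R)$ if it returns a probability measure $\hat\mu$ on $H$ such that
$$\mathbb E\,\Big\|\int f(x,Y)\,\hat\mu(dx)-\int f(x,Y)\,\mu^Y(dx)\Big\|\le\varepsilon\tag{4}$$
for every $(\mu_0,A)\in\mathcal P(I,R)$ and every measurable $f$ with values in the unit ball of a separable Hilbert space. The expectation is over $Y$ and the randomness of the algorithm.

In particular, if $\hat X$ is drawn from $\hat\mu$, then the law of $(\hat X,Y)$ is within $\varepsilon$ of that of $(X_0,Y)$ in total variation.

**Theorem 1.** *For every $\varepsilon\in(0,1/4]$ there is an $\varepsilon$-accurate algorithm on $\mathcal P(I,R)$ that makes at most*
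$$K\varepsilon^{-9/2}I^{3/2}\log(I/\varepsilon)\ \text{ offline solves}\qquad\text{and}\qquad K\log(R/\varepsilon)\ \text{ online solves}.$$
*The offline solves apply $A^*$ to independent standard Gaussian vectors.*

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for all large $I$, there are $n$ and a prior $\mu_0$ on the unit sphere of $H$ with the following property. Let $0\le k_a\le c_\delta I^{3/2}$. Consider any algorithm that knows $\mu_0$, makes at most $k_a$ adjoint solves and at most $\exp(c_\delta I^2/(I+k_a))$ forward solves, and returns $\hat x\in H$. Then there is $A$ with $(\mu_0,A)\in\mathcal P(I,2I)$ such that*
$$\mathbb E\,\mu^Y(\{X_0\})\ge1-\delta\qquad\text{and}\qquad\mathbb P\big(\|\hat x-X_0\|\le\tfrac12\big)\le\delta .$$

In Theorem 2 the posterior identifies $X_0$, but the algorithm cannot find it. The theorem therefore rules out both posterior sampling and estimation of the posterior mean.

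**Theorem 3.** *Let $F(k_a)$ be the smallest number of forward solves of a $\frac14$-accurate algorithm on $\mathcal P(I,2I)$ that makes at most $k_a$ adjoint solves. There is an absolute constant $c_0>0$ such that, for large $I$,*
$$\frac{c_0I^2}{I+k_a}\le\log F(k_a)\le\frac{KI^2}{I+k_a}\qquad\text{if }\ 0\le k_a\le c_0I^{3/2},$$
*whereas $F(k_a)\le K\log I$ if $k_a\ge KI^{3/2}\log I$.*

**Corollary 1.** *Let $(\mu_0,A)\in\mathcal P(I,R)$ with $\|X_0\|\le1$ almost surely, and let $\varepsilon\in(0,1/4]$. One set of $K\varepsilon^{-6}I^{3/2}\log(I/\varepsilon)$ offline solves serves all $t>0$ in the following sense. From samples of $\mathcal L(X_0\mid X_t=x)$ and $K\log(R/\varepsilon)$ online solves, one can compute $\hat S(t,x,y)$ with*
$$\mathbb E\|\hat S(t,X_t,Y)-S(t,X_t,Y)\|\le\frac{5\varepsilon\,e^{-t/2}}{1-e^{-t}}.$$

The samples in Corollary 1 come from the time-reversed *unconditional* diffusion and do not involve $A$. Theorem 3 and Corollary 1 are proved in Appendix D.

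**Remark 1.** A simulated training pair costs one forward solve, and its adjoint summary costs one adjoint solve. In the worst case, a conditional SDM that learns about $A$ only from raw pairs therefore needs $e^{\Omega(I)}$ of them, whatever its architecture. With adjoint summaries it needs $\Omega(I^{3/2})$.

**Remark 2.** Our algorithm uses a number of prior samples that is exponential in $I$. Polynomial running time cannot be expected in this generality: if one-way functions exist, posterior sampling is intractable even for an explicit operator and an efficient diffusion prior [30]. Note also that (4) concerns each fixed $f$. It does not say that a realization of $\hat\mu$ is close to $\mu^Y$ in total variation.

## 4 An algorithm for a general prior measure

One adjoint solve gives the linear term in (2), so the difficulty is the quadratic term. After recentering at a good estimate $z$, the relevant vectors $v=A(x-z)$ have $|v|^2$ of order $I$. A sketch with $k$ rows estimates $|v|^2$ with an error of order $I/\sqrt k$, which suggests a cost of $I^2$. We do better by letting individual weights be very inaccurate. We make them almost unbiased, and we choose $z$ so that their errors are almost uncorrelated under the posterior.

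It suffices to construct a $K\varepsilon$-accurate algorithm and then rescale $\varepsilon$. Set
$$N=\lceil\varepsilon^{-2}e^{(I+1)/\varepsilon}\rceil,\quad q=\log\frac N\varepsilon,\quad D=15\sqrt q,\quad \sigma^2=\frac{256D^3}{\varepsilon},\quad k=\Big\lceil\frac{K_0\sigma^2}{\varepsilon^2}\Big\rceil,\quad r=\lceil\log_2D\rceil .$$
Here $K_0$ is a large absolute constant. The constants $K$ in the propositions below do not depend on it. Let $h(t)=\max(\cos t,1/2)$.

**Offline stage.** Draw a $k\times n$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries, and form $GA$ by $k$ adjoint solves. Draw $r+1$ batches of $k$ independent vectors $g\sim\mathcal N(0,\mathrm{Id})$, and store each $A^*g$.

**Online stage.**

1. *Sample.* Draw $x_1,\dots,x_N$ from $\mu_0$. Set $Y'=Y+B'$ with an independent $B'\sim\mathcal N(0,\mathrm{Id})$.

2. *Localize.* Start from $z=0$. Repeat $\lceil\frac12\log_2(R/\varepsilon)\rceil$ times: replace $z$ by the $x_i$ that minimizes
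$$\tfrac12|GA(x_i-z)|^2-\langle A^*(Y'-Az),x_i-z\rangle .$$
Call the result $z_0$, and set $J=\{i:|GA(x_i-z_0)|\le13\sqrt q\}$.

3. *Recenter.* Start from $z=z_0$ and repeat the following $r$ times. Take an unused batch $g_1,\dots,g_k$ and form the probability vector
$$\hat\pi_i\propto e^{\langle A^*(Y-Az),\,x_i-z\rangle}\prod_{l=1}^kh\Big(\frac{\langle A^*g_l,x_i-z\rangle}{\sqrt k}\Big),\qquad i\in J.\tag{5}$$
Over integers $\ell\ge0$ and probability vectors $\nu\le e^\ell\hat\pi$, minimize
$$\Phi(\nu,\ell)=\Big|GA\Big(\sum_i\nu_ix_i-z_0\Big)\Big|^2+2\sigma\sqrt\ell .\tag{6}$$
Replace $z$ by $\sum_i\nu_ix_i$ for a minimizer.

4. *Output.* Form (5) with the final $z$ and the last batch. Return $\hat\mu=\sum_{i\in J}\hat\pi_i\delta_{x_i}$.

Each iteration of step 2 and each evaluation of (5) costs one forward and one adjoint solve.

We analyze the algorithm in the *planted model*, where $Y=Ax_\iota+B$ for an independent uniform index $\iota$. In this model the posterior of $\iota$ is $p_i\propto e^{-|Y-Ax_i|^2/2}$. For a vector $\nu$ we write $\nu(f)=\sum_i\nu_if(x_i,Y)$.

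**Lemma 1.** *For any algorithm that returns $\sum_i\hat\pi_i\delta_{x_i}$, the left side of (4) is at most $9\varepsilon$ plus the value of $\mathbb E\|\hat\pi(f)-p(f)\|$ in the planted model.*

*Proof.* See Appendix B.1. ∎

From now on we work in the planted model. Let $\theta_i=A(x_i-z_0)$, and let $\Theta$ be the convex hull of $\{\theta_i:i\in J\}$. Let $\pi$ be $p$ conditioned on $J$.

**Lemma 2.** *Assume only that $k\ge800q$, and set $\eta=\sqrt{32q/k}$. There is an event $\mathcal E$, determined by $G$ and $x_1,\dots,x_N$, such that $\mathbb P(\mathcal E,\ \iota\in J)\ge1-3\varepsilon$ and, on $\mathcal E$,*
$$|c|\le D\quad\text{and}\quad\big||Gc|^2-|c|^2\big|\le\eta D^2\qquad\text{for all }c\in\Theta .$$

*Proof.* See Appendix B.2. ∎

The next estimate is the source of the exponent $3/2$. An inner product of two points of $\Theta$ can be of order $I$. Under the posterior, and after centering, it is sub-Gaussian at the scale $\sigma\asymp I^{3/4}$.

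**Proposition 1.** *There are a set $J_*\subset J$, empty outside $\mathcal E$, and a point $m\in\Theta$, both determined by $\mathcal D=(x_1,\dots,x_N,G,Y',Y)$, such that $\mathbb E\,p(J_*)\ge1-4\varepsilon$ and the following holds. Set $u_{ij}=\langle\theta_i-m,\theta_j-m\rangle$. On the event $\Omega_0=\{p(J_*)\ge1/2\}$,*
$$\sum_{i\in J}\pi_ie^{\langle\theta_i-m,m\rangle^2/\sigma^2}\le2,\tag{7}$$
$$\sum_{i\in J}\pi_ie^{u_{ij}^2/\sigma^2}\le2\qquad\text{for all }j\in J_*,\tag{8}$$
$$\sum_{i\in J_*}\pi_i\langle\theta_i-m,w\rangle^2\le\sigma|w|^2\qquad\text{for all }w\in\mathbb R^n.\tag{9}$$

*Proof.* Moving $Y$ in the direction $\theta_\iota$ tilts the posterior exponentially, and the noise performs such a move at random. We apply a maximal inequality to the log-partition function along this line. See Appendix B.3. ∎

In the next three statements we fix $\mathcal D$ in $\Omega_0$ and a center $z$ with $c=A(z-z_0)\in\Theta$. Expectations are over one unused batch. Put
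$$\rho=|c-m|^2,\qquad v_i=\theta_i-c,\qquad w_l(i)=h\Big(\frac{\langle g_l,v_i\rangle}{\sqrt k}\Big)e^{|v_i|^2/2k},\qquad V_i^{(l)}=\prod_{l'\le l}w_{l'}(i),$$
and $V_i=V_i^{(k)}$. Expanding $|Y-Ax_i|^2=|Y-Az-v_i|^2$ shows that (5) is $\hat\pi_i\propto\pi_iV_i$.

**Lemma 3.** *For $i,j\in J$,*
$$1\le\mathbb E\,w_l(i)\le1+k^{-2},\qquad\big|\mathbb E\,w_l(i)w_l(j)-\cosh(\langle v_i,v_j\rangle/k)\big|\le k^{-2}.\tag{10}$$
*Consequently, for $0\le l\le k$,*
$$1\le\mathbb EV_i^{(l)}\le1+\tfrac2k,\qquad1-\tfrac1k\le\mathbb E\,V_i^{(l)}V_j^{(l)}\le\big(1+\tfrac2k\big)e^{\langle v_i,v_j\rangle^2/2k}.\tag{11}$$

*Proof.* See Appendix B.4. ∎

The correlation between two weights is thus controlled by their overlap $\langle v_i,v_j\rangle$. This gives accuracy when $c$ is close to $m$.

**Proposition 2.** $\ \mathbb E\|\hat\pi(f)-\pi(f)\|\le K(\sigma+\rho)/\sqrt k+6\,\pi(J\setminus J_*)$.

*Proof.* This is a second moment computation, given in Appendix B.5. ∎

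The point $m$ is unknown. By (7), however, no moderate reweighting of $\pi$ has a mean much shorter than $m$. This is why (6) searches for a mean of small norm.

**Proposition 3.** *Let $\rho_+$ be the value of $\rho$ after one iteration of step 3. Then $\mathbb E\rho_+^2\le K\sigma^2(1+\rho^2/k)$.*

*Proof.* See Appendix B.6. ∎

*Proof of Theorem 1.* Fix $\mathcal D$ in $\Omega_0$. For $K_0$ large, Proposition 3 gives $\mathbb E\rho_+^2\le K\sigma^2+\rho^2/2$. Initially $\rho^2=|m|^4\le D^4$. The batches are independent, so after $r$ iterations
$$\mathbb E\rho^2\le K\sigma^2+D^3\le K\sigma^2 .$$
We also have $\|\pi(f)-p(f)\|\le2(1-p(J))$ and $\pi(J_*)\ge p(J_*)$. Proposition 2 therefore gives
$$\mathbb E\big[\|\hat\pi(f)-p(f)\|\,\big|\,\mathcal D\big]\le K\varepsilon+8\,(1-p(J_*))\qquad\text{on }\Omega_0 .$$
By Markov's inequality, $\mathbb P(\Omega_0^c)\le8\varepsilon$. Taking expectations and using Lemma 1 shows that the algorithm is $K\varepsilon$-accurate.

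Finally, $q\le KI/\varepsilon$, so $k\le K\varepsilon^{-9/2}I^{3/2}$ and $r\le K\log(I/\varepsilon)$. There are $(r+2)k$ offline solves and at most $K\log(R/\varepsilon)$ online solves. ∎

## 5 A matching lower bound

Let $\delta_0=\delta/20$, and choose $b\ge1$ with $\mathbb P(|\mathcal N(0,1)|>b/2)\le\delta_0$. Set $c_\delta=\delta_0/(2048b)$. In this section and in Appendix C,
$$n=\lceil I^2\rceil,\qquad\gamma=\frac In,\qquad N=\big\lfloor e^{I/2-b\sqrt I}\big\rfloor,\qquad\kappa=\frac{\delta_0I}{16(I+k_a)} .$$
Let $k_f$ be the forward budget in Theorem 2. For large $I$,
$$\kappa\le1,\qquad\kappa I\ge64b\sqrt I,\qquad\kappa(k_a+1)\le\frac{\delta_0I}{16},\qquad k_f\le e^{\kappa I/16}.\tag{12}$$

The prior is uniform on orthonormal vectors $e_1,\dots,e_N$, and we write $X_0=e_\iota$. The operator $A$ is random. It vanishes on the orthogonal complement of these vectors, and its columns are independent:
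$$a_i=Ae_i\sim\mathcal N(0,\tau_i\gamma\,\mathrm{Id}),\qquad\tau_i=\begin{cases}1+\kappa&\text{with probability }1/I,\\1&\text{otherwise.}\end{cases}$$

The idea is as follows. The columns form a code whose log-size is within $O(\sqrt I)$ of the decoding limit, so the posterior barely identifies $\iota$. About $e^{\Theta(\kappa I)}$ of the slightly longer columns correlate with $Y$ as well as $a_\iota$ does, and they can be rejected only through their norms. An adjoint solve gives about $\kappa^2$ nats of information on each norm, so about $I/\kappa$ solves are needed. The construction works down to $\kappa\asymp I^{-1/2}$.

In the next two statements the probabilities include the draw of $A$. The terms $o(1)$ vanish as $I\to\infty$, uniformly in $k_a$ and in the algorithm.

**Lemma 4.** $\ \mathbb E\,\mu^Y(\{X_0\})\ge1-\delta_0-o(1)$.

*Proof.* See Appendix C.1. ∎

**Proposition 4.** *Every algorithm with the budgets $k_a$ and $k_f$ satisfies $\mathbb P(\|\hat x-X_0\|\le\frac12)\le2\delta_0+o(1)$.*

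*Proof.* We compare with a model in which $a_\iota$ is a long column unrelated to $Y$. See Appendix C.2. ∎

*Proof of Theorem 2.* For every $A$, we have $\mathsf I(X_0;Y)\le\log N\le I$. We apply Markov's inequality three times over the draw of $A$, with $I$ large.

- The first conclusion fails with probability at most $2/20$, by Lemma 4.
- The second conclusion fails with probability at most $3/20$, by Proposition 4.
- The quantity $N^{-1}\sum_i|a_i|^2$ has mean at most $I+1$, so it exceeds $2I$ with probability at most $0.6$.

These probabilities sum to less than $1$, so some $A$ has all the required properties. ∎

## 6 Conclusions

For linear inverse problems with nondegenerate Gaussian noise, the number of solves needed for Bayesian inference can be bounded without any regularity of the prior and independently of the discretization. At fixed accuracy it is $I^{3/2}$ up to logarithmic terms, and nearly all of it can be amortized across observations and priors. We have not closed the logarithmic gap or optimized the dependence on $\varepsilon$. It also remains open for which priors the same count can be achieved in polynomial time.

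## A Standard inequalities

We use five standard facts. For (A3) and (A4), see [31, Chapter 2].

**(A1)** Let $\alpha$ be a positive measure of mass $Z$, let $\beta$ be a probability measure, and let $\|f\|\le1$. Then $\|\alpha(f)/Z-\beta(f)\|\le\|\alpha(f)-\beta(f)\|+|Z-1|$.

**(A2)** If $L=dP/dQ$ and $a>0$, then $P(\log L>a)\le(\mathrm{KL}(P\|Q)+1)/a$. This follows from Markov's inequality, since the negative part of $\log L$ has $P$-mean at most $1/e$.

**(A3)** For $|\lambda|\le1/4$, we have $\mathbb Ee^{\lambda(\chi_k^2-k)}\le e^{2k\lambda^2}$. For $0<\eta\le1$, we have $\mathbb P(|\chi_k^2/k-1|>\eta)\le2e^{-k\eta^2/8}$.

**(A4)** If $\mathbb Ee^{t\xi}\le e^{s^2t^2/2}$ for all real $t$, then $\mathbb E\xi^2\le s^2$ and $\mathbb Ee^{\xi^2/4s^2}\le\sqrt2$.

**(A5)** (Hardy–Littlewood.) Let $\varphi\ge0$ be integrable on $\mathbb R$. The set of points lying in some closed interval on which the average of $\varphi$ exceeds $\lambda$ has Lebesgue measure at most $2\lambda^{-1}\int\varphi$.

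## B Proofs of Section 4

### B.1 Proof of Lemma 1

Let $L(x,y)=(d\mu^y/d\mu_0)(x)$ and $\lambda=(I+1)/\varepsilon$. By (A2), $\mathbb P(L(X_0,Y)>e^\lambda)\le\varepsilon$.

In the original model the $x_i$ are independent of $Y$. We claim that
$$\mathbb E\Big\|\frac1N\sum_iL(x_i,Y)f(x_i,Y)-\int f(x,Y)\,\mu^Y(dx)\Big\|\le3\varepsilon .$$
To see this, split $L$ according to whether it exceeds $e^\lambda$. The large part contributes at most $2\varepsilon$. Given $Y$, the small part is a centered average with second moment at most $e^\lambda/N\le\varepsilon^2$.

Taking $f=1$ gives $\mathbb E|\bar L-1|\le3\varepsilon$, where $\bar L=N^{-1}\sum_iL(x_i,Y)$. By (A1), $p(f)$ differs from the posterior expectation of $f$ by at most $6\varepsilon$ in mean.

The planted law of $(x_1,\dots,x_N,Y)$ has density $\bar L$ with respect to the original law. The quantity $\|\hat\pi(f)-p(f)\|$ lies in $[0,2]$, so its two expectations differ by at most $\mathbb E|\bar L-1|\le3\varepsilon$. ∎

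### B.2 Proof of Lemma 2

Note that $\eta\le1/5$. Let $\mathcal E$ be the event that
$$|\langle Ga,Gd\rangle-\langle a,d\rangle|\le\eta|a||d|\tag{13}$$
for all differences $a,d$ of points of $\{0,Ax_1,\dots,Ax_N\}$. Apply (A3) to the vectors $a/|a|\pm d/|d|$ and polarize. This gives
$$\mathbb P(\mathcal E^c)\le4(N+1)^4e^{-4q}\le64\varepsilon^4\le\varepsilon .$$
The point $z_0$ is one of the $x_i$, so $J$ is nonempty and (13) applies to the $\theta_i$. On $\mathcal E$, every $i\in J$ satisfies $|\theta_i|\le13\sqrt{q/0.8}\le D$. The two bounds on $\Theta$ follow by convexity and bilinearity.

It remains to show that $\iota\in J$ with high probability. Outside an event of probability at most $\varepsilon+Ne^{-q}=2\varepsilon$, we have $|Ax_\iota|^2\le R/\varepsilon$ and
$$\langle B+B',A(x_i-x_\iota)\rangle\le2\sqrt q\,|A(x_i-x_\iota)|\qquad\text{for all }i .$$
Assume these bounds and $\mathcal E$. Consider an iteration $z\mapsto z^+$ of step 2, and put $a=A(x_\iota-z)$ and $d=A(z^+-x_\iota)$. Comparing the objective at $z^+$ and at $x_\iota$ gives
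$$\tfrac12|Gd|^2\le\langle a,d\rangle-\langle Ga,Gd\rangle+\langle B+B',d\rangle .$$
Hence $\frac25|d|^2\le(\frac15|a|+2\sqrt q)|d|$, that is, $|d|\le|a|/2+5\sqrt q$. After the last iteration, $|\theta_\iota|\le1+10\sqrt q\le11\sqrt q$. Therefore $|G\theta_\iota|\le11\sqrt{1.2\,q}\le13\sqrt q$, and $\iota\in J$. ∎

### B.3 Proof of Proposition 1

Let $s_0^2=4D^3/\varepsilon=\sigma^2/64$ and $\bar\theta=\sum_i\pi_i\theta_i$. Define
$$\mathcal W=\Big\{w\in\mathbb R^n:\ \sum_{i\in J}\pi_ie^{t\langle\theta_i-\bar\theta,w\rangle}\le e^{s_0^2t^2/2}\ \text{ for all }t\in\mathbb R\Big\}.$$
This set is symmetric, and it is convex by Hölder's inequality. Put $J_*=\{i\in J:\theta_i\in\mathcal W\}$ on $\mathcal E$, and $J_*=\emptyset$ otherwise.

*Step 1: $\iota\in J_*$ with high probability.* Condition on $(x_1,\dots,x_N,G,Y',\iota)$, and assume that $\mathcal E$ holds and $\iota\in J$. Then $J$ and the $\theta_i$ are fixed, while
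$$Y\sim\mathcal N\big(\tfrac12(Ax_\iota+Y'),\tfrac12\mathrm{Id}\big).$$
If $\theta_\iota=0$, then $\theta_\iota\in\mathcal W$. Otherwise let $\omega=\theta_\iota/|\theta_\iota|$, write $Y=Y_\perp+s\omega$ with $Y_\perp\perp\omega$, and condition also on $Y_\perp$. The scalar $s$ is Gaussian with variance $1/2$, so its density is at most $1$.

The function
$$\Psi(s')=\log\sum_{i\in J}\exp\Big(-\tfrac12|Y_\perp-Ax_i|^2+s'\langle\theta_i,\omega\rangle\Big)$$
is smooth and convex, and $|\Psi'|\le D$. Thus $\int\Psi''\le2D$. Apply (A5) with $\lambda=4D/\varepsilon$. With probability at least $1-\varepsilon$, we have $|\Psi'(s+t)-\Psi'(s)|\le\lambda|t|$ for all $t$. On this event,
$$\log\sum_{i\in J}\pi_ie^{t\langle\theta_i-\bar\theta,\omega\rangle}=\Psi(s+t)-\Psi(s)-t\Psi'(s)\le\frac{\lambda t^2}2\qquad\text{for all }t .$$
Since $\lambda|\theta_\iota|^2\le s_0^2$, it follows that $\theta_\iota\in\mathcal W$.

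With Lemma 2 we obtain $\mathbb P(\iota\in J_*)\ge1-4\varepsilon$. The pair $(G,B')$ is independent of $(x_1,\dots,x_N,Y,\iota)$, so $p$ is the law of $\iota$ given $\mathcal D$. Hence $\mathbb E\,p(J_*)\ge1-4\varepsilon$.

*Step 2: the center.* On $\Omega_0$ we have $\pi(J_*)\ge1/2$. Let $m$ be the mean of $\theta_i$ under $\pi(\cdot\mid J_*)$, and set $m=0$ outside $\Omega_0$. By convexity, $m\in\mathcal W$.

For $w\in\mathcal W$, Jensen's inequality and (A4) give $\langle m-\bar\theta,w\rangle^2\le2s_0^2$. Hence
$$\langle\theta_i-m,w\rangle^2\le2\langle\theta_i-\bar\theta,w\rangle^2+4s_0^2 .$$
By (A4) again, $\sum_i\pi_i\exp(\langle\theta_i-m,w\rangle^2/8s_0^2)\le\sqrt{2e}\le4$. Jensen's inequality then gives
$$\sum_{i\in J}\pi_i\exp\big(\langle\theta_i-m,w\rangle^2/16s_0^2\big)\le2 .$$
The choice $w=m$ proves (7). The choice $w=(\theta_j-m)/2\in\mathcal W$ proves (8).

Finally, the matrix $\sum_{i\in J_*}\pi_i(\theta_i-m)(\theta_i-m)^{\mathsf T}$ has squared Hilbert–Schmidt norm $\sum_{i,j\in J_*}\pi_i\pi_ju_{ij}^2$. This is at most $\sigma^2$, by (8) and $x\le e^{x-1}$. Its operator norm is therefore at most $\sigma$, which is (9). ∎

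### B.4 Proof of Lemma 3

For $g\sim\mathcal N(0,\mathrm{Id})$,
$$\mathbb E\cos\frac{\langle g,v\rangle}{\sqrt k}=e^{-|v|^2/2k},\qquad\mathbb E\cos\frac{\langle g,v\rangle}{\sqrt k}\cos\frac{\langle g,v'\rangle}{\sqrt k}=e^{-(|v|^2+|v'|^2)/2k}\cosh\frac{\langle v,v'\rangle}k .$$
We have $\cos\le h\le1$, with $h=\cos$ on $[-1,1]$. Since $|v_i|\le2D$ and $k\ge D^3$, we also have $e^{|v_i|^2/2k}\le2$ and
$$\mathbb P\big(|\langle g,v_i\rangle|>\sqrt k\big)\le2e^{-k^{1/3}/8}.$$
Replacing $\cos$ by $h$ therefore changes each expectation in (10) by at most $32e^{-k^{1/3}/8}$, and it can only increase the first one. This error is at most $k^{-2}$ for $K_0$ large. The bounds (11) follow from independence and $1\le\cosh x\le e^{x^2/2}$. ∎

### B.5 Proof of Proposition 2

We may assume $\rho^2\le k$, since otherwise the bound is trivial. Put $t_i=\langle\theta_i-m,c-m\rangle$. By expansion and (9),
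$$\langle v_i,v_j\rangle=u_{ij}-t_i-t_j+\rho,\qquad\sum_{i\in J_*}\pi_it_i^2\le\sigma\rho .\tag{14}$$
Let $\mathcal S=\{i\in J_*:t_i^2\le k\}$. Then $\pi(J_*\setminus\mathcal S)\le\sigma\rho/k\le\sigma/\sqrt k$. For $i,j\in\mathcal S$, since $k\ge4\sigma^2$,
$$\beta_{ij}:=\frac{\langle v_i,v_j\rangle^2}{2k}\le\frac2k\big(u_{ij}^2+t_i^2+t_j^2+\rho^2\big)\le\frac{u_{ij}^2}{2\sigma^2}+6 .$$
By (11), $|\mathbb E(V_i-1)(V_j-1)|\le(\beta_{ij}+5/k)e^{\beta_{ij}}$. Write $f_i=f(x_i,Y)$. Then
$$\mathbb E\Big\|\sum_{i\in\mathcal S}\pi_i(V_i-1)f_i\Big\|^2\le\frac Kk\sum_{i,j\in\mathcal S}\pi_i\pi_j\big(u_{ij}^2+t_i^2+t_j^2+\rho^2+1\big)e^{u_{ij}^2/2\sigma^2}\le\frac{K(\sigma+\rho)^2}k .$$
The last step uses $u^2e^{u^2/2\sigma^2}\le\sigma^2e^{u^2/\sigma^2}$, then (8) in one index and (14) in the other.

Since $\mathbb E|V_i-1|\le3$, the indices outside $\mathcal S$ contribute at most $3\pi(J\setminus\mathcal S)$ to the expected norm. Thus
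$$\mathbb E\Big\|\sum_{i\in J}\pi_i(V_i-1)f_i\Big\|\le\frac{K(\sigma+\rho)}{\sqrt k}+3\pi(J\setminus J_*).$$
Apply this to $f$ and to the constant $1$, and conclude by (A1). ∎

### B.6 Proof of Proposition 3

Here $\rho$ may be large, and the second moment of the total weight may be exponentially large. We control the logarithm of the total weight instead.

With $t_i$ as in (14), now let $\mathcal S=\{i\in J_*:t_i^2\le4\sigma\rho\}$. Then $\pi(\mathcal S)\ge1/4$. Put $\alpha=2\sigma+3\rho$. By (14),
$$\langle v_i,v_j\rangle^2\le2u_{ij}^2+2\alpha^2\qquad\text{for }i,j\in\mathcal S.\tag{15}$$

*Step 1: the weight of $\mathcal S$.* For $0\le l\le k$, define
$$Z_l=\sum_{i\in\mathcal S}\pi_iV_i^{(l)},\qquad\nu^l_i=\frac{\pi_iV_i^{(l)}\mathbf 1_{i\in\mathcal S}}{Z_l},\qquad U_l=\sum_{i,j}\nu_i^l\nu_j^lu_{ij}^2,\qquad d_l=-\mathbb E\log Z_l .$$
By (11), (15), (8) and $k\ge2\sigma^2$,
$$\mathbb E\sum_{i,j\in\mathcal S}\pi_i\pi_jV_i^{(l)}V_j^{(l)}e^{u_{ij}^2/2\sigma^2}\le4e^{\alpha^2/k}.$$
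By Jensen's inequality, the sum inside the expectation is at least $Z_l^2e^{U_l/2\sigma^2}$. Taking logarithms and applying Jensen's inequality again gives
$$\mathbb EU_l\le2\sigma^2\big(\log4+\alpha^2/k+2d_l\big).\tag{16}$$

Let $\zeta=Z_{l+1}/Z_l=\sum_i\nu_i^lw_{l+1}(i)$. Since $\zeta\ge1/2$,
$$-\log\zeta\le-(\zeta-1)+(\zeta-1)^2 .$$
Given $g_1,\dots,g_l$, the mean of $\zeta$ is at least $1$. Moreover $|\langle v_i,v_j\rangle|\le4D^2\le k$, and $\cosh x\le1+x^2$ on $[-1,1]$. So (10) and (15) give
$$d_{l+1}-d_l\le\mathbb E\zeta^2-1\le\frac{2\,\mathbb EU_l+2\alpha^2+1}{k^2}.$$
Insert (16), and use $\alpha\ge2\sigma\ge2$ and $k\ge8\sigma^2$. We obtain
$$d_{l+1}\le\Big(1+\frac{8\sigma^2}{k^2}\Big)d_l+\frac{5\alpha^2}{k^2}.$$
Since $d_0\le\log4$, iteration gives $d_k\le e(\log4+5\alpha^2/k)$. Together with (16), this yields
$$d_k\le K(1+\rho^2/k),\qquad\mathbb EU_k\le K\sigma^2(1+\rho^2/k).\tag{17}$$

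*Step 2: the minimization.* Set
$$Z=\sum_{i\in J}\pi_iV_i,\qquad M=\sum_{i\in J}\pi_iV_ie^{\langle\theta_i-m,m\rangle^2/\sigma^2},\qquad\Delta=\log\frac M{Z_k}.$$
Then $Z_k\le Z\le M$, so $\Delta\ge0$. By (7) and (11), $\mathbb EM\le4$, and hence $\mathbb E\Delta\le\log4+d_k$.

Write $c_\nu=\sum_i\nu_i\theta_i$. Our parameters satisfy $\eta^2D^4\le D^6/k\le\sigma^2$, so Lemma 2 gives $\big||Gc_\nu|^2-|c_\nu|^2\big|\le\sigma$. If $\nu\le e^\ell\hat\pi$, Jensen's inequality gives
$$e^{\langle c_\nu-m,m\rangle^2/\sigma^2}\le e^\ell M/Z\le e^{\ell+\Delta}.$$
Thus $|\langle c_\nu-m,m\rangle|\le\sigma\sqrt\ell+\sigma\sqrt\Delta$, and every admissible pair satisfies
$$|c_\nu-m|^2=|c_\nu|^2-|m|^2-2\langle c_\nu-m,m\rangle\le\Phi(\nu,\ell)-|m|^2+\sigma+2\sigma\sqrt\Delta .\tag{18}$$

The vector $\nu^k=\hat\pi(\cdot\mid\mathcal S)$ satisfies $\nu^k\le(Z/Z_k)\hat\pi$, so it is admissible with $\ell=\lceil\Delta\rceil$. Let $\bar c=c_{\nu^k}$. The same use of Jensen's inequality, with $Z/Z_k$ in place of $e^\ell$, gives $|\langle\bar c-m,m\rangle|\le\sigma\sqrt\Delta$. Therefore
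$$\min\Phi\le|\bar c|^2+3\sigma+2\sigma\sqrt\Delta\le|m|^2+|\bar c-m|^2+3\sigma+4\sigma\sqrt\Delta .$$
Applying (18) to the minimizer gives
$$\rho_+\le|\bar c-m|^2+4\sigma+6\sigma\sqrt\Delta .$$
Finally, $|\bar c-m|^2=\sum_{i,j}\nu_i^k\nu_j^ku_{ij}\le\sqrt{U_k}$. Square, take expectations and use (17). ∎

## C Proofs of Section 5

In this appendix, $\mathbb P$ denotes the model conditioned on $\tau_\iota=1$. This changes probabilities by at most $1/I$. Under $\mathbb P$, the observation $Y\sim\mathcal N(0,(1+\gamma)\mathrm{Id})$ is independent of $\iota$ and of the other columns.

### C.1 Proof of Lemma 4

The posterior weight of $e_i$ is proportional to $L_i=\exp(\langle Y,a_i\rangle-|a_i|^2/2)$. For $i\ne\iota$, put $\gamma_i=\tau_i\gamma\le2/I$. Then
$$\mathbb E[L_i\mid Y,\tau_i]=(1+\gamma_i)^{-n/2}\exp\frac{\gamma_i|Y|^2}{2(1+\gamma_i)}\le\exp\frac{\gamma_i(|Y|^2-n)}{2(1+\gamma_i)} .$$
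Since $|Y|^2-n=O_{\mathbb P}(I)$, it follows that $\sum_{i\ne\iota}L_i=O_{\mathbb P}(N)$.

On the other hand, $\log L_\iota=|a_\iota|^2/2+\langle B,a_\iota\rangle$ and $|a_\iota|^2=I+O_{\mathbb P}(1)$. So $(\log L_\iota-I/2)/\sqrt I$ converges in law to $\mathcal N(0,1)$. With probability at least $1-\delta_0-o(1)$, we therefore have $L_\iota\ge Ne^{b\sqrt I/2}$. The lemma follows. ∎

### C.2 Proof of Proposition 4

We may project $\hat x$ and the inputs of all forward solves onto $\mathrm{span}(e_1,\dots,e_N)=\mathbb R^N$. We treat $\hat x$ as the input of one last forward solve.

Let $\mathcal V$ be the span of the forward inputs so far, and let $P_{\mathcal V}$ be the orthogonal projection onto it. A *hit* occurs when a new input makes $|P_{\mathcal V}e_\iota|^2>1/n$. If $\|\hat x-e_\iota\|\le1/2$, then $|P_{\mathcal V}e_\iota|^2\ge3/4$ at the end. So it suffices to bound $\mathbb P(\text{hit})$. We stop the algorithm at the first hit, before that solve is answered.

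*Step 1: a reference model.* Under $\mathbb Q_0$, let $A$, $\iota$ and $Y\sim\mathcal N(0,(1+\gamma)\mathrm{Id})$ be independent, with $A$ drawn as in Section 5. Let $\mathbb Q=\mathbb Q_0(\cdot\mid\tau_\iota=1+\kappa)$.

Under $\mathbb Q_0$ the unstopped run is independent of $\iota$, and $\sum_i|P_{\mathcal V}e_i|^2=\dim\mathcal V\le k_f+1$. Hence
$$\mathbb Q(\text{hit})\le I\,\mathbb Q_0(\text{hit})\le\frac{In(k_f+1)}N.\tag{19}$$

*Step 2: the direction of $Y$.* Let $\hat y=Y/|Y|$. Let $\mathcal C$ consist of the random seed of the algorithm, $\iota$, $(\tau_i)_{i\ne\iota}$, $Y$ and $A^*\hat y$.

The laws of $\mathcal C$ under $\mathbb P$ and $\mathbb Q$ differ only in the conditional law of $\xi=\sqrt n\,\langle a_\iota,\hat y\rangle$. This law is
$$\mathcal N\Big(\frac{\gamma\sqrt n\,|Y|}{1+\gamma},\frac I{1+\gamma}\Big)\ \text{ under }\mathbb P,\qquad\mathcal N\big(0,(1+\kappa)I\big)\ \text{ under }\mathbb Q .$$
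The first mean is $I+O_{\mathbb P}(1)$, so $\mathbb P(|\xi|>I+b\sqrt I)\le\delta_0+o(1)$. We have $(1+\kappa)^{-1}\le1-\kappa/2$. Thus, when $|\xi|\le I+b\sqrt I$, the likelihood ratio $\Lambda_1=d\mathbb P/d\mathbb Q$ of $\mathcal C$ satisfies
$$\Lambda_1\le2\exp\frac{\xi^2}{2(1+\kappa)I}\le2\exp\Big(\frac I2-\frac{\kappa I}4+b\sqrt I+\frac{b^2}2\Big).\tag{20}$$

*Step 3: the information in the solves.* Condition on $\mathcal C$. The projections of the columns onto $\hat y^\perp$ form an $(n-1)\times N$ matrix with independent centered Gaussian entries. In a column $i\ne\iota$ the variance is $s_i^2=\tau_i\gamma$ under both laws. In column $\iota$ it is $s_\iota^2=\gamma/(1+\gamma)$ under $\mathbb P$ and $\gamma(1+\kappa)$ under $\mathbb Q$.

Divide column $i$ by $s_i$ and call the resulting matrix $M$. Under $\mathbb P$ it is standard Gaussian. Under $\mathbb Q$ it has the law of
$$M_0+\sqrt\lambda\,\zeta e_\iota^{\mathsf T},\qquad\lambda=(1+\kappa)(1+\gamma)-1\le2\kappa,$$
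where $M_0$ and $\zeta$ are independent and standard Gaussian.

Let $\mathcal U$ be the span of the projections onto $\hat y^\perp$ of the adjoint inputs. Let $\mathcal V$ now be the span of the answered forward inputs, and put $\tilde{\mathcal V}=\mathrm{diag}(s)\mathcal V$. The answers reveal exactly the orthogonal projection of $M$ onto the space of matrices
$$\mathcal U\otimes\mathbb R^N+\hat y^\perp\otimes\tilde{\mathcal V}.$$
Build an orthonormal basis $E_1,E_2,\dots$ of this space as it grows. The stopped transcript is then equivalent to the sequence $\omega_j=\langle E_j,M\rangle$. Each $E_j$, and the decision to stop, depends only on $\mathcal C$ and the earlier terms.

Given the earlier terms, $\omega_j$ is $\mathcal N(0,1)$ under $\mathbb P$. Under $\mathbb Q$, and given also $\zeta$, it is $\mathcal N(\sqrt\lambda\langle E_je_\iota,\zeta\rangle,1)$. Put
$$w=\sum_j\omega_jE_je_\iota,\qquad\Gamma=\sum_j(E_je_\iota)(E_je_\iota)^{\mathsf T}.$$
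Bessel's inequality gives $0\preceq\Gamma\preceq\mathrm{Id}$. Orthogonality of martingale increments gives $\mathbb E_{\mathbb P}|w|^2=\mathbb E_{\mathbb P}\mathrm{Tr}\,\Gamma$.

Since $s_\iota$ is the smallest of the $s_i$,
$$|P_{\tilde{\mathcal V}}e_\iota|^2=\sup_{v\in\mathcal V\setminus\{0\}}\frac{s_\iota^2v_\iota^2}{\sum_is_i^2v_i^2}\le|P_{\mathcal V}e_\iota|^2\le\frac1n .$$
The trace of $\Gamma$ is the sum of the squared norms of the projections of $ue_\iota^{\mathsf T}$ onto the revealed space, as $u$ runs over an orthonormal basis of $\hat y^\perp$. Choosing a basis adapted to $\mathcal U$ gives
$$\mathrm{Tr}\,\Gamma=\dim\mathcal U+(n-1-\dim\mathcal U)\,|P_{\tilde{\mathcal V}}e_\iota|^2\le k_a+1 .$$

Let $\Lambda_2$ be the conditional likelihood ratio $d\mathbb P/d\mathbb Q$ of the stopped transcript. Integrating over $\zeta$ gives
$$\Lambda_2^{-1}=\mathbb E_\zeta\,e^{\sqrt\lambda\langle w,\zeta\rangle-\lambda\langle\zeta,\Gamma\zeta\rangle/2}=\det(\mathrm{Id}+\lambda\Gamma)^{-1/2}\exp\Big(\frac\lambda2\langle w,(\mathrm{Id}+\lambda\Gamma)^{-1}w\rangle\Big).$$
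Therefore, by (12),
$$\mathbb E_{\mathbb P}\log\Lambda_2\le\frac\lambda2\,\mathbb E_{\mathbb P}\Big[\mathrm{Tr}\,\Gamma-\frac{|w|^2}{1+\lambda}\Big]\le\frac{\lambda^2}2(k_a+1)\le\frac{\delta_0\kappa I}8 .$$
By (A2), $\mathbb P(\log\Lambda_2>\kappa I/8)\le\delta_0+o(1)$.

*Step 4: change of measure.* The event of a hit is determined by $\mathcal C$ and the stopped transcript, whose joint likelihood ratio is $\Lambda_1\Lambda_2$. Discard the exceptional events of Steps 2 and 3, and use (19) and (20):
$$\mathbb P(\text{hit})\le2\delta_0+o(1)+2\exp\Big(\frac I2-\frac{\kappa I}8+b\sqrt I+\frac{b^2}2\Big)\frac{In(k_f+1)}N .$$
By the choice of $N$ and (12), the last term is at most
$$Ke^{b^2/2}I^3\exp\Big(2b\sqrt I-\frac{\kappa I}{16}\Big)\le Ke^{b^2/2}I^3e^{-2b\sqrt I}=o(1).\qquad∎$$

## D Proofs of Theorem 3 and Corollary 1

### D.1 Proof of Theorem 3

The last assertion follows from Theorem 1.

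*Lower bound.* Take $\delta=1/20$ in Theorem 2. Given a $\frac14$-accurate algorithm within its budgets, let $\hat x=\int x\,\mathbf 1_{\|x\|\le1}\,\hat\mu(dx)$. For the operator supplied by Theorem 2,
$$\mathbb E\|\hat x-X_0\|\le\tfrac14+2\delta=0.35 .$$
Hence $\mathbb P(\|\hat x-X_0\|\le\frac12)\ge0.3>\delta$, a contradiction.

*Upper bound.* Fix a small absolute $\varepsilon$ and take $N,q,D$ as in Section 4, so that $q\asymp I$. Put $k=\lfloor k_a/3\rfloor$.

If $k<800q$, compute every $Ax_i$ and return $\sum_ip_i\delta_{x_i}$. This takes $N\le e^{KI}$ forward solves, and Lemma 1 gives the accuracy. Here $I^2/(I+k_a)\asymp I$, so the bound holds.

If $k\ge800q$, run steps 1 and 2 with a sketch $G$ of $k$ rows, so that Lemma 2 applies. With an independent copy $G'$ of $G$, form
$$\tilde\pi_i\propto\exp\Big(\langle A^*(Y-Az_0),x_i-z_0\rangle-\tfrac12|G'\theta_i|^2\Big)\propto\pi_ie^{\phi_i},\qquad\phi_i=\tfrac12\big(|\theta_i|^2-|G'\theta_i|^2\big),\quad i\in J .$$
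So far we have used at most $2k+K\log I\le k_a$ adjoint solves and $K\log I$ forward solves.

Fix $\mathcal D$ in $\mathcal E$. Since $k\ge2D^2$, (A3) gives $\mathbb Ee^{\pm\phi_i}\le e^{D^4/2k}$. Put
$$\chi=\sum_i\frac{\pi_i^2}{\tilde\pi_i}=\Big(\sum_i\pi_ie^{\phi_i}\Big)\Big(\sum_i\pi_ie^{-\phi_i}\Big).$$
By the Cauchy–Schwarz inequality, $\mathbb E\sqrt\chi\le e^{D^4/2k}$.

Draw $N'=\lceil\varepsilon^{-2}e^{D^4/k}\rceil$ indices independently from $\tilde\pi$. Compute each corresponding $\phi_i$ by one forward solve, and let $\hat\pi$ be the empirical measure reweighted by $e^{-\phi_i}$ and normalized. The importance sampling average with the exact weights $\pi_i/\tilde\pi_i$ is unbiased and has mean square error at most $\chi/N'$. So (A1) gives
$$\mathbb E\|\hat\pi(f)-\pi(f)\|\le2\,\mathbb E\sqrt{\chi/N'}\le2\varepsilon .$$
Lemma 2 gives $\mathbb E[\mathbf 1_{\mathcal E}\,p(J)]\ge1-3\varepsilon$. By Lemma 1, the algorithm is therefore $K\varepsilon$-accurate. It makes $N'+K\log I$ forward solves, which is at most $\exp(KI^2/(I+k_a))$ for $k_a\le c_0I^{3/2}$. ∎

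### D.2 Proof of Corollary 1

Given $X_t=x$, the pair $(X_0,Y)$ follows (1) with the prior $\mathcal L(X_0\mid X_t=x)$. Since $X_t$ and $Y$ are independent given $X_0$,
$$\mathsf I(X_0;Y\mid X_t)=\mathsf I(X_0;Y)-\mathsf I(X_t;Y)\le I .$$
By Markov's inequality, this prior and $A$ form a pair in $\mathcal P(I/\varepsilon,R/\varepsilon)$, except for a set of $x$ of probability at most $2\varepsilon$.

Run the algorithm of Theorem 1 for this class. Its offline stage depends on neither $t$ nor $x$. Define $\hat S$ by replacing the conditional expectation in (3) with the mean of $\hat\mu$. Both vectors lie in the unit ball, so their expected distance is at most $\varepsilon+2\cdot2\varepsilon=5\varepsilon$. ∎
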